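\documentclass[a4paper]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Qc}{\mathcal{Q}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\fh}{\widehat{f}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Proj}{Proj}

\title{The Exponent of Binary Excess Risk\\ for Efficient Kernel Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

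\begin{document}
\maketitle

\begin{abstract}
Convex surrogates are used in order to reach a small binary excess risk with limited computation. We ask how small this risk can be made, by any efficient method, when the Bayes classifier is given with unit margin by a function of norm $B$ in a reproducing kernel Hilbert space. We give a polynomial-time algorithm whose expected binary excess risk after $n$ examples is at most $16\,n^{-1/(9\sqrt B)}$, for every bounded kernel, every input distribution and every pattern of label noise. The best earlier exponent was of order $1/B$. We then show that the square root is correct, even under arbitrarily small constant Massart noise. For every large fixed $B$, no statistical query method has an exponent above $O(\log B/\sqrt B)$. If learning with errors is nearly exponentially hard, no polynomial-time algorithm of any kind has exponent $B^{-a}$ with $a<1/2$. The earlier lower bounds for this problem were quasi-polynomial.
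\end{abstract}

\section{Introduction}

A binary classification task is specified by an unknown distribution $P$ on $\X\times\{-1,+1\}$. A learner sees $n$ independent examples from $P$ and returns a function $f:\X\to\R$, whose sign is used to predict new labels. Its quality is measured by the \emph{binary excess risk}
\[
\Ex(f)=\Pr\{\sgn f(\x)\ne y\}-\min_g\Pr\{g(\x)\ne y\}.
\]
Suppose that the Bayes classifier is the sign of a function $f^*$ of norm at most $B$ in a reproducing kernel Hilbert space (RKHS), normalized so that $|f^*|\ge1$ on the data. This is the usual meaning of saying that the kernel fits the task. Minimizing the empirical ramp loss then gives excess risk $O(B/\sqrt n)$~\cite{bm}. That minimization is not convex, and in practice one minimizes a convex surrogate instead.

Mahdavi, Zhang and Jin~\cite{mzj} asked which surrogate gives the smallest binary excess risk when computing time is limited. For smoothed hinge losses they balanced the optimization error, the generalization error and the loss in translating surrogate risk into binary risk. The effect of smoothness on the translation is now well understood~\cite{fw,cao}. However, the analysis in~\cite{mzj} requires the minimizer of the surrogate risk to have norm at most $B$, in addition to the Bayes classifier. Without this second assumption, a convex surrogate can fail even under uniform label noise~\cite{ls}. The underlying question therefore remains: \emph{if the kernel fits the task, how fast can an efficient algorithm drive the binary excess risk to zero?}

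The known bounds are far apart. The agnostic learner of Shalev-Shwartz, Shamir and Sridharan~\cite{sss} reaches excess risk $\eps$ in time $\exp(\widetilde O(B))$, with logarithms of $B/\eps$ hidden in the exponent. To our knowledge, nothing better was known in terms of $B$ even under Massart noise, where each label is flipped with probability at most $\eta<1/2$. The polynomial-time algorithms for that model reach error $\eta+\eps$, which can be far above the Bayes risk~\cite{dgt,ckmy,ckst,dz}. The lower bounds for reaching the Bayes risk are only quasi-polynomial~\cite{ckmy,dk,nt,dkmr}.

We show that the answer is governed by $\sqrt B$. A one-pass algorithm, which learns a weighting of the examples together with the predictor, attains
\[
\E\,\Ex(\fh)\le16\,n^{-1/(9\sqrt B)}
\]
with no restriction on the noise. Equivalently, excess risk $\eps\le1/2$ costs time $(1/\eps)^{O(\sqrt B)}$. Conversely, for small $\eps$ every statistical query algorithm has complexity $(1/\eps)^{\Omega(\sqrt B/\log B)}$, even under Massart noise. So no choice of surrogate, smoothing parameter or feature map lets such an algorithm recover the rate $n^{-1/2}$, whatever constant depending on $B$ is allowed. A reduction from learning with errors (LWE) shows that the power of $B$ cannot be lowered by other algorithms either.

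The algorithm builds on several known ideas. Squared polynomials were used as certificates, together with online gradient descent, for structured input distributions in~\cite{dktz}; see also~\cite{dkktz}. Weighting by the inverse margin appears in~\cite{ckmy,ckst}, and the lifted kernel is that of~\cite{sss}. The square-root saving of one-sided Chebyshev approximation was used for intersections of halfspaces~\cite{ks} and for reliable learning~\cite{kt}. Our lower bounds hide a polynomial threshold function in an unknown direction, as in~\cite{dk,nt,dkmr,tiegel}. Those constructions use polynomials of growing degree. Ours uses degree two, which is what makes the bounds exponential and tight.

\paragraph{Outline.} Section~\ref{sec:setting} fixes the setting. Section~\ref{sec:background} recalls what surrogate risk bounds give, and the regret bound that we need. Section~\ref{sec:upper} presents the algorithm and bounds its binary excess risk. Section~\ref{sec:lower} gives the lower bounds, and Section~\ref{sec:conclusion} concludes. Three proofs are deferred to the appendix.

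\section{Problem Setting}\label{sec:setting}

Let $\kappa$ be a kernel on $\X$ with $\kappa(\x,\x)\le1$. Let $\Hs$ be its RKHS, assumed separable, and let $\Phi(\x)=\kappa(\x,\cdot)$. For $B\ge1$ put $\F=\{f\in\Hs:\|f\|\le B\}$. We set $\sgn(0)=+1$ and write $R(f)=\Pr\{\sgn f(\x)\ne y\}$. The Bayes risk is $R^*$. In terms of the regression function $\mu(\x)=\E[y\mid\x]$,
\begin{equation}\label{eq:excess}
\Ex(f)=R(f)-R^*=\E\big[\,|\mu(\x)|\;\I[\mu(\x)\sgn f(\x)<0]\,\big].
\end{equation}

\begin{definition}
A \emph{witness} for $P$ is a function $f^*\in\F$ with $\mu(\x)f^*(\x)\ge0$ almost surely. Its \emph{margin defect} is
\[
\Delta(f^*)=\E\big[\,|\mu(\x)|\;\I[|f^*(\x)|<1]\,\big].
\]
The class $\Pc(B)$ consists of the distributions that have a witness with $|f^*(\x)|\ge1$ almost surely. For $0<\eta<1/2$, the class $\Pc(B,\eta)$ requires in addition that $\Pr\{y\ne\sgn f^*(\x)\mid\x\}\le\eta$ almost surely.
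\end{definition}

Thus $P\in\Pc(B)$ means that a halfspace of margin $1/B$ in feature space is a Bayes classifier. The noise rate may vary arbitrarily with $\x$ and may equal $1/2$. Our upper bound holds for every kernel and every witness. Our lower bounds hold for the smaller class $\Pc(B,\eta)$ with the linear kernel on the unit ball of $\R^D$, and they allow the learner to output any classifier. Running times count kernel evaluations and operations on real numbers.

\section{Surrogate Risk Bounds and Regret Bounds}\label{sec:background}

Let $\phi$ be a classification-calibrated convex loss, and let $R_\phi(f)=\E\,\phi(yf(\x))$. The $\psi$-transform of Bartlett, Jordan and McAuliffe~\cite{bjm} gives
\[
\psi(\Ex(f))\le\Big(R_\phi(f)-\inf_{g\in\F}R_\phi(g)\Big)+\Big(\inf_{g\in\F}R_\phi(g)-\inf_{g\text{ measurable}}R_\phi(g)\Big).
\]
More data and more iterations reduce the first bracket. The second bracket does not depend on $n$, and it need not vanish on $\Pc(B)$, because a witness fixes only the sign of the unrestricted minimizer of $R_\phi$.

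The property $\mu f^*\ge0$ is preserved when the examples are weighted by any nonnegative function of $\x$. We therefore use a sequence of weighted surrogates, with the weights learned from the data. The analysis rests on the regret bound for online gradient descent.

\begin{lemma}[\cite{zink}]\label{lem:ogd}
Let $C$ be a closed convex subset of a Hilbert space with $0\in C$, and let $g_1,\dots,g_n$ be any vectors of norm at most $G$. Put $w_1=0$ and $w_{i+1}=\Proj_C\big(w_i-\frac{M}{G\sqrt n}\,g_i\big)$. Then every $w\in C$ with $\|w\|\le M$ satisfies $\sum_{i=1}^n\ip{g_i}{w_i-w}\le MG\sqrt n$.
\end{lemma}

\section{Binary Excess Risk for Adaptively Weighted Surrogates}\label{sec:upper}

A good weight is large where the current predictor $f$ disagrees with $f^*$ and small where the two agree. The learner knows the sign of $f$ exactly, so it can treat the two sides of $f$ separately. On the side $f\ge0$, the weight must be small where $f^*\ge0$ and large where $f^*\le-1$, but it does not matter how large. This one-sided requirement can be met by a polynomial in $f^*$ of degree about $\sqrt B$. Approximating $\sgn f^*$ on both sides takes degree about $B$.

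\subsection{One-sided polynomial weights}

Define the lifted feature map
\[
\Psi(\x)=\bigoplus_{j\ge0}2^{-(j+1)/2}\,\Phi(\x)^{\otimes j},\qquad\text{so that}\qquad\ip{\Psi(\x)}{\Psi(\x')}=\frac1{2-\kappa(\x,\x')}.
\]
It takes values in the unit ball of a Hilbert space $\Hs'$. Given an accuracy $\eps\in(0,1]$, set
\[
\lambda=\frac1{32}\Big(\frac{\eps}{16}\Big)^{2\sqrt B}.
\]
The next lemma is proved in Appendix A.

\begin{lemma}\label{lem:cheb}
For every $f^*\in\F$ and $\sigma\in\{-1,+1\}$ there is $v_\sigma\in\Hs'$ with $\|v_\sigma\|\le1$ such that
\[
\ip{v_\sigma}{\Psi(\x)}^2\le\frac{\lambda\eps}4\quad\text{if }\sigma f^*(\x)\ge0,
\qquad
\ip{v_\sigma}{\Psi(\x)}^2\ge\lambda\quad\text{if }\sigma f^*(\x)\le-1.
\]
\end{lemma}

The vectors $v_\sigma$ depend on $f^*$ but not on the current predictor. They can therefore serve as one fixed comparator for an online learner of the weights.

\subsection{A bound on the binary excess risk}

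Let $\Qc$ be the convex set of positive semidefinite operators on $\Hs'$ with Hilbert--Schmidt norm at most $1$. The algorithm keeps a predictor $f_i\in\F$ and two operators $Q_i^{+1},Q_i^{-1}\in\Qc$, all zero for $i=1$. These determine the functions
\[
\sigma_i=\sgn f_i,\qquad r_i=\max(|f_i|,\eps/4),\qquad s_i=f_i/r_i,\qquad\beta_i=\I[|f_i|<\eps/4],
\]
and the weight
\[
W_i(\x)=\frac{\omega_i(\x)}{r_i(\x)}+\lambda\beta_i(\x),\qquad\text{where}\quad\omega_i(\x)=\ip{\Psi(\x)}{Q_i^{\sigma_i(\x)}\Psi(\x)}.
\]
On receiving $(\x_i,y_i)$, the algorithm sets $\sigma=\sigma_i(\x_i)$, leaves $Q^{-\sigma}$ unchanged, and updates
\begin{equation}\label{eq:alg}
\begin{aligned}
f_{i+1}&=\Proj_\F\Big(f_i+\frac{B\eps}{5\sqrt n}\,y_iW_i(\x_i)\,\Phi(\x_i)\Big),\\
Q_{i+1}^\sigma&=\Proj_\Qc\Big(Q_i^\sigma-\sqrt{2/n}\;y_is_i(\x_i)\,\Psi(\x_i)\otimes\Psi(\x_i)\Big).
\end{aligned}
\end{equation}
The output $\fh$ is drawn uniformly from $f_1,\dots,f_n$.

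All iterates are supported on the span of the features of the sample. Projecting onto $\Qc$ amounts to deleting the negative eigenvalues and rescaling if necessary. The algorithm thus needs $O(n^2)$ kernel evaluations and $O(n)$ eigendecompositions of matrices of order at most $n$.

\begin{thm}\label{thm:upper}
Let $f^*\in\F$ be any witness for $P$, and let $n\ge16^{9\sqrt B}$. Run the updates~(\ref{eq:alg}) with $\eps=16\,n^{-1/(9\sqrt B)}$. Then $\fh\in\F$ and
\[
\E\,\Ex(\fh)\le\Delta(f^*)+16\,n^{-1/(9\sqrt B)}.
\]
In particular, $\E\,\Ex(\fh)\le16\,n^{-1/(9\sqrt B)}$ for every $P\in\Pc(B)$.
\end{thm}

\begin{proof}
Since $0\le\omega_i\le1$, we have $0\le W_i\le4/\eps+\lambda\le5/\eps$. Apply Lemma~\ref{lem:ogd} to the predictor, with comparator $f^*$:
\begin{equation}\label{eq:reg1}
\sum_{i=1}^ny_iW_i(\x_i)\big(f^*(\x_i)-f_i(\x_i)\big)\le\frac{5B\sqrt n}{\eps}.
\end{equation}
Apply it also to the pair $(Q_i^{+1},Q_i^{-1})\in\Qc\times\Qc$. The gradients have norm at most $1$, and the comparator $(v_{+1}\otimes v_{+1},\,v_{-1}\otimes v_{-1})$ has norm at most $\sqrt2$. Writing $\omega_i^*(\x)=\ip{v_{\sigma_i(\x)}}{\Psi(\x)}^2$, we get
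\begin{equation}\label{eq:reg2}
\sum_{i=1}^ny_is_i(\x_i)\big(\omega_i(\x_i)-\omega_i^*(\x_i)\big)\le\sqrt{2n}.
\end{equation}
Now $W_if_i=s_i\omega_i+\lambda\beta_if_i$, so the terms $s_i\omega_i$ cancel when we add~(\ref{eq:reg1}) and~(\ref{eq:reg2}). This leaves
\begin{equation}\label{eq:sum}
\sum_{i=1}^ny_iG_i(\x_i)\le\frac{7B\sqrt n}{\eps},\qquad\text{where}\quad G_i=W_if^*-\lambda\beta_if_i-s_i\omega_i^*.
\end{equation}

We bound the three terms of $\mu G_i$ from below, at any point where $\mu f^*\ge0$.
\begin{itemize}
\item The term $\mu W_if^*$ is nonnegative. It is at least $\lambda|\mu|$ if $\beta_i=1$ and $|f^*|\ge1$.
\item The term $-\lambda\mu\beta_if_i$ is at least $-\lambda\eps/4$.
\item Consider the term $-\mu s_i\omega_i^*$. If $\mu\sigma_i>0$, then $\sigma_if^*\ge0$, and the term is at least $-\lambda\eps/4$ by Lemma~\ref{lem:cheb}. If $\mu\sigma_i\le0$, it is nonnegative. If $\mu\sigma_i<0$, $\beta_i=0$ and $|f^*|\ge1$, then $s_i=\sigma_i$ and $\sigma_if^*\le-1$, so it is at least $\lambda|\mu|$ by Lemma~\ref{lem:cheb}.
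\end{itemize}
Together these give
\[
\mu G_i\ge\lambda|\mu|\;\I\big[\mu\sigma_i<0,\ |f^*|\ge1\big]-\lambda\eps/2 .
\]
The function $G_i$ is determined by the first $i-1$ examples. Using~(\ref{eq:excess}), we conclude that
\[
\E[y_iG_i(\x_i)]=\E[\mu(\x_i)G_i(\x_i)]\ge\lambda\big(\E\,\Ex(f_i)-\Delta(f^*)-\eps/2\big).
\]
Taking expectations in~(\ref{eq:sum}) yields
\[
\E\,\Ex(\fh)\le\Delta(f^*)+\frac\eps2+\frac{7B}{\eps\lambda\sqrt n}.
\]
Finally, $\sqrt n=(16/\eps)^{4.5\sqrt B}$ and $2.5\sqrt B\ge2+\sqrt B/2$. Hence the last term equals
\[
\frac{224B}{\eps}\Big(\frac\eps{16}\Big)^{2.5\sqrt B}\le\frac{224}{256}\,\eps\,B\,4^{-\sqrt B}\le\frac\eps2 .\qedhere
\]
\end{proof}

\begin{remark}
The first update in~(\ref{eq:alg}) is a stochastic gradient step on the weighted linear surrogate $-W_i(\x)\,yf(\x)$. Any differentiable surrogate with $\phi'<0$, such as the smoothed hinge loss of~\cite{mzj}, gives the same step once the weight is divided by $|\phi'(y_if_i(\x_i))|$. The gain comes from the weights and not from the shape of the loss.
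\end{remark}

\begin{remark}
Theorem~\ref{thm:upper} needs no margin assumption. If $\|f_0\|\le1$ and $\mu f_0\ge0$, we may take $f^*=f_0/\gamma$ and $B=1/\gamma$ for any $\gamma\in(0,1]$. The bound becomes $\E\big[|\mu|\,\I[|f_0|<\gamma]\big]+16\,n^{-\sqrt\gamma/9}$.
\end{remark}

\section{Lower Bounds on the Binary Excess Risk of Efficient Methods}\label{sec:lower}

Both lower bounds use the same picture. The Bayes classifier equals $+1$ except on a small set where a quadratic function is near its minimum. The positive examples leave a hole around that set, and the noise is arranged so that the hole cannot be detected efficiently.

\subsection{Statistical query algorithms}

A \emph{statistical query} (SQ) algorithm~\cite{kearns} adaptively chooses functions $\chi(\x,y)\in[-1,1]$. For each one it receives $\E_P\chi$ up to an adversarial error, whose maximum size is called the tolerance. This model covers the minimization of any bounded convex surrogate, over polynomially many parameters and to inverse polynomial accuracy~\cite{fgv}. It also covers adaptive sequences of such minimizations.

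\begin{thm}\label{thm:sq}
There are absolute constants $c>0$ and $B_0$ with the following property. Let $B\ge B_0$, $0<\eta<1/2$, $0<\eps\le\eta^2/B$ and $D\ge B\log(1/\eps)$, and put
\[
N=(1/\eps)^{c\sqrt B/\log B}.
\]
Every randomized SQ algorithm that makes at most $N$ queries of tolerance $1/N$ has expected binary excess risk greater than $\eps$ for some $P\in\Pc(B,\eta)$ on the unit ball of $\R^D$.
\end{thm}

The hard instances consist of $b$ blocks of $m$ signs each, with $m$ even. The norm of the witness will depend only on $m$, while the complexity grows with $bm$. For $U=(u_1,\dots,u_b)$ and $z=(z_1,\dots,z_b)$ in $(\{-1,+1\}^m)^b$, define
\[
t_U(z)=\tfrac12\big(\ip{u_1}{z_1},\dots,\ip{u_b}{z_b}\big)\in\Z^b,\qquad\Lambda=\{t\in\Z^b:\|t\|^2\le b\}.
\]
The following lemma, proved in Appendix B, says that any pattern on the ball $\Lambda$ can be hidden by a small correction outside it. Here $z$ is uniformly distributed.

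\begin{lemma}\label{lem:hole}
There are absolute constants $c_1>0$ and $m_0$ such that, for every even $m\ge m_0$ and every $b\ge1$, there is a set $\U\subseteq(\{-1,+1\}^m)^b$ with $|\U|\ge e^{c_1bm}$ and the following property. Every function $\Lambda\to[-1,1]$ has an extension $h:\Z^b\to[-1,1]$ such that $|h|\le1/3$ outside $\Lambda$ and
\[
\big|\E_z[h(t_U(z))\,h(t_{U'}(z))]\big|\le e^{-c_1bm}\qquad\text{for all distinct }U,U'\in\U.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:sq}]
\emph{Parameters.} Let $m$ be the largest even integer not exceeding $\sqrt B$. Let $b$ be the largest integer with $(\eta/4)(2m)^{-b/2}\ge2\eps$. For large $B_0$, the condition $\eps\le\eta^2/B$ gives $\eta/(8\eps)\ge\eps^{-1/2}\ge\sqrt B$, and hence
\[
b\ge1,\qquad\frac{\log(1/\eps)}{2\log B}\le b\le\log(1/\eps).
\]
Put $\tau=e^{-c_1bm/4}$ and $c=c_1/32$. Since $m\ge\sqrt B/2$, we have $\tau\le N^{-2}$. For large $B_0$ we also have $N\ge1/\eps\ge20$.

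\emph{The distributions.} Use Lemma~\ref{lem:hole} to obtain $h_{+1}$ and $h_{-1}$. Both equal $-1$ on $\Lambda$, except that $h_{-1}(0)=0$. Let $\pi_{+1}=1$ and $\pi_{-1}=\eta/2$. For $U\in\U$ define
\[
P_U(z,y)=\frac{2^{-bm}}{Z}\,\pi_y\big(1+h_y(t_U(z))\big),\qquad\x=\frac1{m\sqrt b}\big(z_1z_1^\top,\dots,z_bz_b^\top\big).
\]
The normalizer $Z$ does not depend on $U$, and $Z\le\frac43(1+\eta/2)\le2$. The instance $\x$ is a unit vector in dimension $bm^2\le D$.

Write $t=t_U(z)$. If $t=0$, the label is always $-1$. The set $\Lambda\setminus\{0\}$ has no mass. If $t\notin\Lambda$, the odds of the label $-1$ are at most $(\eta/2)(4/3)/(2/3)=\eta$. So $f^*=\frac2b\|t\|^2-1$ has the Bayes sign, and $|f^*|\ge1$ on the support. Moreover $f^*=\ip w\x$, where $w$ has blocks
\[
w_j=\frac{m}{2\sqrt b}\,u_ju_j^\top-\frac1{\sqrt b}\,I_m,\qquad\text{and}\qquad\|w\|\le\frac{m^2}2+\sqrt m\le B.
\]
Therefore $P_U\in\Pc(B,\eta)$. Since $\binom m{m/2}2^{-m}\ge(2m)^{-1/2}$, the choice of $b$ gives $P_U\{t=0\}\ge2\eps$. The Bayes risk under $P_U$ thus satisfies
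\begin{equation}\label{eq:bayes}
R^*_U=P_U\{y=-1\}-P_U\{t=0\}\le P_U\{y=-1\}-2\eps .
\end{equation}

\emph{Each query detects few distributions.} We use the standard correlation argument~\cite{bfjkmr}. Let $P_0$ be the distribution in which $z$ is uniform and $y$ is independent of $z$, with probabilities $\pi_y/Z_0$, where $Z_0=1+\eta/2$. Call $U$ \emph{exceptional} for a query $\chi$ if $|\E_z[h_y(t_U(z))\chi(\x,y)]|>\tau$ for some $y$.

Fix $y$, and suppose this correlation exceeds $\tau$ for $k\ge1$ members of $\U$. Summing over them and using Cauchy--Schwarz and Lemma~\ref{lem:hole},
\[
k^2\tau^2\le\E_z\Big(\sum_Uh_y(t_U(z))\Big)^2\le k+k^2\tau^4,
\]
so $k\le2/\tau^2$. There are two signs and two labels, so each query has at most $8/\tau^2$ exceptional $U$. As $|\U|\ge\tau^{-4}$, these form a fraction at most $8\tau^2$ of $\U$.

In particular, some $U$ is not exceptional for $\chi\equiv1$, which shows that $|Z-Z_0|\le Z_0\tau$. For any $\chi$ and any $U$ that is not exceptional for it, we have $|Z\,\E_{P_U}\chi-Z_0\,\E_{P_0}\chi|\le Z_0\tau$. Hence
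\begin{equation}\label{eq:close}
|\E_{P_U}\chi-\E_{P_0}\chi|\le\frac{2\tau}{1-\tau}\le3\tau\le\frac1N .
\end{equation}

\emph{Conclusion.} Consider the oracle that answers $\E_{P_0}\chi$ whenever this is a valid answer. Fix the random bits of the algorithm, and let $g$ be its output when all answers are computed under $P_0$. Add the two queries $\I[g(\x)\ne y]$ and $\I[y=-1]$ to those of this run. A uniformly random $U\in\U$ is exceptional for none of them with probability at least $1-8(N+2)\tau^2\ge3/4$.

For such a $U$, the algorithm also outputs $g$ under $P_U$. No classifier has error below $P_0\{y=-1\}$ under $P_0$. So~(\ref{eq:close}) and~(\ref{eq:bayes}) give
\[
P_U\{g(\x)\ne y\}\ge P_0\{y=-1\}-3\tau\ge P_U\{y=-1\}-6\tau\ge R_U^*+2\eps-6\tau .
\]
Since $\tau\le\eps/20$, the excess risk averaged over $U$ and the random bits is at least $\frac34\cdot1.7\,\eps>\eps$.
\end{proof}

\subsection{Arbitrary algorithms}

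We use the LWE problem~\cite{regev} with a secret made of signs.

\begin{definition}
Let $d$ be even, let $q\ge1000d$, and fix an error distribution on the integers in $[-q/1000,q/1000]$. The \emph{binary LWE problem} is to distinguish two sources of independent pairs $(a,a_0)\in\Z_q^d\times\Z_q$. In the \emph{null} case the pairs are uniform. In the \emph{planted} case $a$ is uniform and $a_0=\ip as+e \bmod q$, where $s\in\{-1,+1\}^d$ is a fixed secret and $e$ is a fresh error.
\end{definition}

For a suitable polynomial modulus and (truncated) Gaussian errors, the known algorithms take time $2^{d^{1-o(1)}}$. The hardness of this problem is derived from that of standard LWE in~\cite{blprs,micc}, at the cost of a logarithmic factor in the dimension. The next theorem is an unconditional reduction, proved in Appendix C.

\begin{thm}\label{thm:lwe}
Let $0<\eta<1/2$, $C=36000$, $B=Cd^2$ and $\eps=\eta/(Cd)$. Suppose that a learner has expected binary excess risk at most $\eps$ for every $P\in\Pc(B,\eta)$ on the unit ball of $\R^{d^2+1}$. Suppose also that it runs in time $T$ and that its output can be evaluated in time $T$. Then binary LWE in dimension $d$ can be solved with advantage $1/2$ in time $\mathrm{poly}(T,d,1/\eta)$.
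\end{thm}

\subsection{The exponent of the binary excess risk}

We now state the three theorems as rates in the budget $n$.

\begin{cor}\label{cor:main}
Fix $0<\eta<1/2$.
\begin{enumerate}
\item For every $B\ge1$, expected excess risk $16\,n^{-1/(9\sqrt B)}$ is attainable on $\Pc(B)$ with $n$ examples and $\mathrm{poly}(n)$ time.
\item Fix $B\ge B_0$. Suppose that SQ algorithms with $n$ queries of tolerance $1/n$ attain expected excess risk $C_{B,\eta}\,\mathrm{poly}(D)\,n^{-\alpha}$ on $\Pc(B,\eta)$, for all $n$ and $D$. Then $\alpha\le\log B/(c\sqrt B)$.
\item Assume that binary LWE requires time $2^{d^{1-o(1)}}$ for some choice of modulus and errors, and let $0\le a<1/2$. Then no algorithm running in time $\mathrm{poly}(n,D,B)$ attains expected excess risk $\mathrm{poly}(B,D)\,n^{-\Omega(B^{-a})}$ on $\Pc(B,\eta)$ for all $n$, $B$ and $D$.
\end{enumerate}
\end{cor}

\begin{proof}
The first claim is Theorem~\ref{thm:upper}; for $n<16^{9\sqrt B}$ the bound exceeds $1$. For the second, apply Theorem~\ref{thm:sq} with $\eps=n^{-\log B/(c\sqrt B)}$ and $D=\lceil B\log(1/\eps)\rceil$, so that $N=n$, and let $n\to\infty$. For the third, such an algorithm would meet the hypothesis of Theorem~\ref{thm:lwe} with $T=2^{O(d^{2a}\log d)}$.
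\end{proof}

\begin{remark}
With unlimited computation the rate on $\Pc(B)$ is $O(B/\sqrt n)$, so the norm bound affects only the constant. Corollary~\ref{cor:main} shows that under a computational budget it moves into the exponent. Low noise gives no real help: the upper bound allows noise rates up to $1/2$, and the lower bounds hold for every constant $\eta>0$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

We studied the binary excess risk that can be reached efficiently when the Bayes classifier has a witness of norm $B$. Learning the weights of a surrogate together with the predictor reaches excess risk $\eps$ in time $(1/\eps)^{O(\sqrt B)}$. The power of $B$ is optimal for SQ algorithms, and it is optimal for all algorithms if LWE is nearly exponentially hard.

Three questions remain open. The exponents in Theorems~\ref{thm:upper} and~\ref{thm:sq} differ by a factor of $\log B$. When $B$ is fixed and $\eps\to0$, our lower bound covers only SQ algorithms. Finally, both lower bounds take $\eps$ polynomially small in $B$, so for constant $\eps$ the complexity may be below $\exp(\sqrt B)$.

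\appendix

\section*{Appendix A. Proof of Lemma~\ref{lem:cheb}}

Let $k=\lceil\sqrt B\,\log_3(4/\sqrt\eps)\rceil$, let $T_k$ be the Chebyshev polynomial of degree $k$, and put
\[
p(t)=T_k(1-2t)=\sum_{j=0}^kp_jt^j .
\]
We have $|p|\le1$ on $[0,1]$. On $[1,\infty)$ the polynomial $T_k$ is increasing and satisfies
\[
\tfrac12\big(x+\sqrt{x^2-1}\big)^k\le T_k(x)\le(2x)^k .
\]
Also $1+2a\ge3^a$ for $a\in[0,1]$. So for $t\le-1/B$,
\[
p(t)\ge T_k(1+2/B)\ge\tfrac12\big(1+2/\sqrt B\big)^k\ge\tfrac12\,3^{k/\sqrt B}\ge2/\sqrt\eps .
\]

Define $v=\bigoplus_{j\le k}2^{(j+1)/2}\,p_j\,(\sigma f^*/B)^{\otimes j}$. Then $\ip v{\Psi(\x)}=p(\sigma f^*(\x)/B)$, and the argument lies in $[-1,1]$. All roots of $p$ are positive and $p(0)=1$, so $p_j$ has sign $(-1)^j$. Therefore
\[
\|v\|\le\sqrt2\sum_j|p_j|\,2^{j/2}=\sqrt2\,p(-\sqrt2)=\sqrt2\,T_k(1+2\sqrt2)\le\sqrt2\cdot8^k .
\]
Since $64\le3^4$, this gives $\|v\|^2\le128\,(4/\sqrt\eps)^{4\sqrt B}=4/\lambda$. The vector $v_\sigma=\sqrt{\lambda\eps/4}\;v$ has all the required properties.\qed

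\section*{Appendix B. Proof of Lemma~\ref{lem:hole}}

\emph{The extension.} Let $\rho=1/1600$ and
\[
\Gamma=\{\xi\in[-\pi,\pi]:|\cos\xi|>\cos(\pi\rho/2)\}.
\]
This set is symmetric and has length $2\pi\rho$. Let $\Pi$ be the orthogonal projection of $\ell^2(\Z)$ onto the sequences whose Fourier transform vanishes outside $\Gamma$. Its matrix entries $\frac1{2\pi}\int_\Gamma e^{\mathrm i\xi(t-t')}d\xi$ are real and at most $\rho$ in absolute value. The entries of $I-\Pi$ are at most $1$ in absolute value.

For $S\subseteq\{1,\dots,b\}$, let $E_S$ be the tensor product that acts as $I-\Pi$ on the coordinates in $S$ and as $\Pi$ on the others. The $E_S$ are mutually orthogonal projections of $\ell^2(\Z^b)$, and they sum to the identity. Put $L=\sum_{|S|\le b/2}E_S$. Every entry of $L$ is at most $2^b\rho^{b/2}=20^{-b}$ in absolute value. Moreover,
\[
|\Lambda|\le e^b\sum_{t\in\Z^b}e^{-\|t\|^2}\le(1.78\,e)^b\le5^b .
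\]
So $\|Lg\|_\infty\le\frac14\|g\|_\infty$ for every $g$ supported on $\Lambda$.

By the Neumann series, there is a $g$ supported on $\Lambda$, with $\|g\|_\infty\le4/3$, such that $g-Lg$ takes the prescribed values on $\Lambda$. Define
\[
h=g-Lg=\sum_{|S|>b/2}E_S\,g .
\]
Outside $\Lambda$ we have $|h|=|Lg|\le1/3$. Also $\|h\|_2^2\le\|g\|_2^2\le2\cdot5^b$.

\emph{One block.} For $u\in\{-1,+1\}^m$, define $A_u:\ell^2(\Z)\to L^2(\{-1,+1\}^m)$ by $(A_u\varphi)(z)=\varphi(\ip uz/2)$, where the cube carries the uniform probability measure. Then $\|A_u\|\le1$.

Call $u$ and $u'$ \emph{separated} if $|\ip u{u'}|\le m/2$. Separated vectors agree in at least $m/4$ coordinates and disagree in at least $m/4$. Hence, for $\xi\in[-\pi,\pi]\setminus\Gamma$ and any $\xi'$,
\[
\Big|\E_z\,e^{\mathrm i\ip{\xi u-\xi'u'}{z}/2}\Big|
\le\Big|\cos\frac{\xi-\xi'}2\,\cos\frac{\xi+\xi'}2\Big|^{m/4}
=\Big|\frac{\cos\xi+\cos\xi'}2\Big|^{m/4}\le e^{-c_2m},
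\]
where $c_2>0$ is defined by $e^{-4c_2}=(1+\cos(\pi\rho/2))/2$.

Let $\varphi,\varphi'\in\ell^2(\Z)$ with $\Pi\varphi=0$, and express both by Fourier inversion. With respect to the probability measure $d\xi/2\pi$, the $L^1$ norm is at most the $L^2$ norm. So the last display and Parseval's identity give $|\ip{A_u\varphi}{A_{u'}\varphi'}|\le e^{-c_2m}\|\varphi\|_2\|\varphi'\|_2$. That is,
\begin{equation}\label{eq:block}
\|A_{u'}^*A_u(I-\Pi)\|\le e^{-c_2m}\qquad\text{for separated }u,u'.
\end{equation}

\emph{The family.} By Hoeffding's inequality, two random blocks fail to be separated with probability at most $2e^{-m/8}$. So two random tuples $U,U'$ have more than $b/4$ unseparated blocks with probability at most $2^b(2e^{-m/8})^{b/4}\le e^{-bm/40}$, provided $m_0$ is large. Draw $\lceil e^{bm/100}\rceil$ independent tuples. They form at most $e^{bm/50}$ pairs. Hence with positive probability every pair has at least $3b/4$ separated blocks. Let $\U$ be such a family.

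\emph{The correlations.} Put $A_U=\bigotimes_jA_{u_j}$, so that $A_Uh=h\circ t_U$. Let $U,U'\in\U$ be distinct. Every $S$ with $|S|>b/2$ contains at least $b/4$ separated blocks. The norm of a tensor product is the product of the norms, so~(\ref{eq:block}) gives $\|A_{U'}^*A_UE_S\|\le e^{-c_2bm/4}$. Therefore, for large $m_0$,
\[
|\ip{A_Uh}{A_{U'}h}|\le\sum_{|S|>b/2}|\ip{A_{U'}^*A_UE_S\,g}{h}|\le2^b\,e^{-c_2bm/4}\cdot2\cdot5^b\le e^{-c_2bm/8}.
\]
The lemma follows with $c_1=\min(c_2/8,\,1/100)$.\qed

\section*{Appendix C. Proof of Theorem~\ref{thm:lwe}}

As in~\cite{gvv,dkmr}, we lift LWE samples to Euclidean space and then apply rejection sampling. The new step is to draw a fresh frequency for every sample. With a single frequency, the Bayes classifier would alternate on many parallel slabs. Averaging over frequencies leaves only the slab through the origin.

Let $\delta=1/300$, and write $[\![\theta]\!]$ for the distance from $\theta$ to the nearest integer. We use the symmetric probability density
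\[
p(z)=\frac34\Big(\frac{\sin(\pi z/2)}{\pi z/2}\Big)^4 .
\]
Its variance is $3/\pi^2<1/2$. Its Fourier transform $\int p(z)e^{-2\pi\mathrm i\xi z}dz$ vanishes for $|\xi|\ge1$. By Poisson summation,
\begin{equation}\label{eq:poisson}
\sum_{k\in\Z}\frac1\nu\,p\Big(\frac{\alpha+k}\nu\Big)=1\qquad\text{for all }\alpha\in\R\text{ and }\nu\ge1 .
\end{equation}

\emph{The transformation.} Given a pair $(a,a_0)$ with entries in $\{0,\dots,q-1\}$, proceed as follows.
\begin{enumerate}
\item Add an independent uniform number from $[0,1)$ to each entry, and divide by $q$. Call the result $(\alpha,\theta)\in[0,1)^d\times[0,1)$.
\item Draw $\nu$ uniformly from $[1,2]$. For each $j$, draw $k_j\in\Z$ with the probabilities in~(\ref{eq:poisson}) for $\alpha_j$, and set $z_j=(\alpha_j+k_j)/\nu$.
\item Set $y=-1$ with probability $\eta/3$, and $y=+1$ otherwise.
\item Discard the pair if $\|z\|^2>d$. Otherwise keep it if $y=-1$ and $[\![\theta]\!]\le3\delta$, or if $y=+1$ and $[\![\theta]\!]>13\delta$.
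\item For a kept pair, output $(\x,y)$ with $\x=(zz^\top,d)/(\sqrt2\,d)$. This lies in the unit ball of $\R^{d^2+1}$.
\end{enumerate}
Since $\alpha$ is uniform, the coordinates of $z$ in step 2 are independent with density $p$ for every value of $\nu$. So $z$ is independent of $\nu$.

\emph{The null case.} Here $\theta$ is uniform and independent of $z$. A pair is kept with constant probability. In the output, $y$ is independent of $\x$ and equals $+1$ with probability above $1/2$. No classifier has smaller error than the constant $+1$.

\emph{The planted case.} Put $t=\ip sz$. Since $\nu z-\alpha\in\Z^d$, we have
\[
[\![\theta-\nu t]\!]\le\frac{|e|+d+1}q\le\delta .
\]
Condition on a value of $z$ with $\|z\|^2\le d$. Then the following statements hold.
\begin{itemize}
\item If $|t|\le\delta$, then $[\![\theta]\!]\le3\delta$, so the label $-1$ is always kept.
\item If $|t|\le6\delta$, then $[\![\theta]\!]\le13\delta$, so the label $+1$ is never kept.
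\item If $4\delta<|t|\le1/4$, then $\nu|t|\in(4\delta,1/2]$, so the label $-1$ is never kept.
\item If $|t|>1/4$, then $\nu|t|$ is uniform on an interval of length $|t|$. Hence
\[
\Pr\{[\![\nu t]\!]\le14\delta\}\le28\delta\,\frac{|t|+1}{|t|}\le140\delta<\frac12,
\]
and the label $+1$ is kept with probability at least $1/2$.
\end{itemize}
So the output has label $-1$ where $|t|\le4\delta$, and it has no mass where $4\delta<|t|\le6\delta$. Where $|t|>6\delta$, the odds of the label $-1$ are at most $(\eta/3)/\big(\tfrac12(1-\eta/3)\big)\le\eta$. The function
\[
f^*=\frac{t^2-26\delta^2}{10\delta^2}=\frac{\sqrt2}{10\delta^2}\,\big\langle(d\,ss^\top,\,-26\delta^2),\ \x\big\rangle
\]
therefore has the Bayes sign, and $|f^*|\ge1$ on the support. Its norm is at most $9000\sqrt2\,d^2+4\le B$. The output distribution belongs to $\Pc(B,\eta)$.

It remains to bound the mass of the central slab. Split $z=(z',z'')$ and $s=(s',s'')$ into halves, and put $X'=\ip{s'}{z'}$ and $X''=-\ip{s''}{z''}$. Then $t=X'-X''$. By the symmetry of $p$, the pairs $(X',\|z'\|)$ and $(X'',\|z''\|)$ are independent and identically distributed. By Markov's inequality, $\|z'\|^2\le d/2$ with probability at least $1/2$, and in that case $|X'|\le d/2$.

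Divide $[-d/2,d/2]$ into $300d$ intervals $J$ of length $\delta$. By Cauchy--Schwarz,
\[
\Pr\{|t|\le\delta,\ \|z\|^2\le d\}\ge\sum_J\Pr\{X'\in J,\ \|z'\|^2\le d/2\}^2\ge\frac1{1200d}.
\]
So with probability at least $\eta/(3600d)=10\eps$, a pair is kept and has $|t|\le\delta$. Conditioning on being kept only increases this probability. Hence the Bayes risk is smaller than the error of the constant $+1$ by at least $10\eps$.

\emph{The distinguisher.} Run the learner for at most $T$ steps on transformed samples, obtaining a classifier $g$. Use $O(1/\eps^2)$ further samples to estimate the gain $\Pr\{y=-1\}-\Pr\{g(\x)\ne y\}$ to within $2\eps$, with probability $0.99$. Answer ``planted'' if the estimate exceeds $2.5\,\eps$. Answer ``null'' otherwise, or if a time bound is exceeded.

In the null case the gain is at most $0$. In the planted case, Markov's inequality shows that the excess risk of $g$ is at most $5\eps$ with probability at least $4/5$, and then the gain is at least $5\eps$. In both cases a pair is kept with probability at least $10\eps$. So a budget of $\mathrm{poly}(T,d,1/\eta)$ steps produces all the required samples with probability $0.99$. The advantage of the distinguisher is at least $0.8-0.03>1/2$.\qed

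\end{document}
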